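# Spectral-Norm Analysis of Median-of-Means Autocovariance Estimation: A Phase Transition at $3+\sqrt5$ Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The element-wise median-of-means estimator of a $d\times d$ autocovariance matrix is optimal in the max-norm. It is also used through its spectrum, where the available error bound is of order $d/\sqrt n$. We determine its worst-case spectral-norm error up to logarithmic factors. Consider non-degenerate, geometrically dependent nonlinear time series whose one-dimensional projections have $q>4$ bounded moments and whose observations have squared length at most $\kappa d$. For $d\le n$ and $1\le\kappa\le n^{2/q}$, the error is
$$\sqrt{\frac dn}+\frac{\kappa d}{n}+\kappa^{\frac{3q-4}{4(q-1)}}\,d\,n^{-\frac{q^2+2q-4}{8(q-1)}}.$$
For polylogarithmic $\kappa$, the estimator therefore attains the optimal rate $\sqrt{d/n}$ for all $d\le n$ if and only if $q\ge3+\sqrt5$. With fewer moments it can be inconsistent for independent data on which the sample covariance matrix is consistent. Truncating the coordinates before forming their products avoids this loss.

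**Keywords:** Autocovariance matrix, Heavy-tailed distribution, Median-of-means, Spectral norm, Stein's method

**Mathematics Subject Classification (2020):** 62M10, 62H12, 60B20

## 1 Introduction

Principal component analysis, factor modeling and portfolio selection depend on an autocovariance matrix through its action on vectors, so the relevant estimation error is the spectral norm. For heavy-tailed data, the literature treats this norm and the max-norm with different estimators. Element-wise procedures are analyzed in the max-norm (Avella-Medina et al., 2018; Zhang, 2021; Xu et al., 2026). Spectral-norm guarantees are obtained from procedures that act on whole matrices or on all directions (Minsker, 2018; Oliveira and Rico, 2024; Abdalla and Zhivotovskiy, 2026). Ke et al. (2019) survey both kinds and combine them when both guarantees are wanted.

The median-of-means (MoM) is among the simplest element-wise procedures. Xu, Luo, Guerrier, Li and Ke (henceforth XLGLK) obtain the max-norm rate $\sqrt{\log(n\vee d)/n}$ for the MoM autocovariance estimator under functional dependence. They then use its spectral norm to follow the S&P 500 through two crises. This raises a question: *how accurate is a matrix of entry-by-entry medians as an operator?* Multiplying the max-norm bound by $d$ gives consistency only for $d\ll\sqrt n$. Matrix concentration does not apply directly, because each entry selects its own block in a data-dependent way.

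Several lines of work come close. Spectral-norm bounds are known for sample covariance matrices (Rudelson, 1999; Tikhomirov, 2018), including after multiplication by a deterministic mask (Chen et al., 2012). They are also known for Kendall's tau matrix, which is an average of rank-one matrices (Wegkamp and Zhao, 2016; Han and Liu, 2017), and for entry-wise transforms of sample covariance matrices with independent coordinates (Fan and Montanari, 2019). Minsker (2019) connects the accuracy of the MoM with normal approximation, and Aden-Ali et al. (2026) analyze the coordinate-wise MoM of a vector in $l_p$-norms. We know of no result that improves on the order $d/\sqrt n$ for the MoM matrix itself, even for independent observations.

This paper answers the question up to logarithmic factors. Theorem 3.1 gives a three-term upper bound for nonlinear time series, and Theorem 3.2 shows that every term is attained. The first two terms are those of the sample autocovariance matrix. The third is created by the median. It shows that robustifying the entries can damage the spectrum, and it becomes negligible at $3+\sqrt5\approx5.24$ moments. The main tool is a pathwise form of Stein's method, which writes the MoM matrix as a randomly masked sum plus an explicit remainder.

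Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 constructs the least favorable processes, and Section 5 concludes. All proofs are in the supplementary material.

### 1.1 Notation

Let $[n]=\{1,\dots,n\}$, $N=n\vee d$ and $\Lambda=\log N$. We write $|\cdot|$ for the Euclidean norm and $\|X\|_q$ for the $L_q$-norm of a random variable. The spectral, Frobenius and max-norms of a matrix are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$, and $\circ$ is the entry-wise product. The median of an even number of values is the average of the middle two. Constants $c,C>0$ may change between occurrences and depend only on the parameters $q,\omega,\rho,\sigma,l,C_0$ introduced below. We write $a\lessapprox b$ if $a\le C\Lambda^Cb$, and $a\approx b$ if both $a\lessapprox b$ and $b\lessapprox a$.

## 2 Preliminaries

### 2.1 Stationary Time Series and Functional Dependence

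Let $\mathbf X_i=(X_{i,1},\dots,X_{i,d})^\intercal=G(\dots,\epsilon_{i-1},\epsilon_i)$, where the $\epsilon_i$ are i.i.d. and $G$ is measurable. Let $\mathbf X_i'$ be obtained by replacing $\epsilon_0$ with an independent copy. The functional dependence measure of Wu (2005) is $\delta_{i,4,j}=\|X_{i,j}-X'_{i,j}\|_4$. For a fixed lag $l\ge0$, put
$$\boldsymbol\mu=\mathbb E\mathbf X_0,\qquad \boldsymbol\Gamma=\mathbb E\mathbf X_{-l}\mathbf X_0^\intercal,\qquad \boldsymbol\Sigma_l=\boldsymbol\Gamma-\boldsymbol\mu\boldsymbol\mu^\intercal .$$

### 2.2 The Element-wise Median-of-Means Estimator

Split the matrices $\mathbf X_{i-l}\mathbf X_i^\intercal$, $l<i\le n$, into $k$ consecutive blocks of length $m=\lfloor(n-l)/k\rfloor$, ignoring any left over. Let $\hat{\mathbf H}$ be the entry-wise median of the $k$ block averages. Construct $\hat{\boldsymbol\mu}$ in the same way from $\mathbf X_1,\dots,\mathbf X_n$. The estimator of XLGLK is
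$$\hat{\boldsymbol\Sigma}_l=\hat{\mathbf H}-\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}^\intercal .$$
Throughout, $3\le k\le C_0\Lambda$ and $k\le(n-l)/2$. This includes their choice $k\asymp\Lambda$.

## 3 Spectral-Norm Error of Median-of-Means Estimation

Section 3.1 gives matching upper and lower bounds. Section 3.2 derives the phase transition and compares the MoM with two other estimators.

### 3.1 Upper and Lower Bounds

**Assumption 1** (Moments). *For some $\omega\ge1$, $\|\mathbf v^\intercal\mathbf X_0\|_q\le\omega$ for every unit vector $\mathbf v$.*

**Assumption 2** (Temporal dependence). *For some $\rho\in(0,1)$, $\max_j\sum_{i\ge r}\delta_{i,4,j}\le\omega\rho^r$ for all $r\ge0$.*

**Assumption 3** (Non-degeneracy). *For some $\sigma>0$ and all $j\ne h$,*
$$\sum_{i\in\mathbb Z}{\rm cov}(X_{-l,j}X_{0,h},\,X_{i-l,j}X_{i,h})\ge\sigma^2 .$$

Assumption 1 is the usual type of condition for spectral-norm estimation. Coordinate-wise moments cannot replace it, since the error is of order $d/\sqrt n$ when all coordinates coincide. It is imposed on the uncentered vector because $\hat{\boldsymbol\Sigma}_l$ is not location invariant. Assumption 2 is the coordinate-wise geometric moment contraction condition of XLGLK. Assumption 3 holds, for instance, when the coordinate processes are centered and independent with variances bounded below. No sparsity, symmetry or density is assumed.

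Define
$$\alpha=\frac{3q-4}{4(q-1)},\qquad \gamma=\frac{q(q-2)}{4(q-1)},\qquad \beta=\frac{1+\gamma}2=\frac{q^2+2q-4}{8(q-1)}.$$
For $\kappa\ge1$, let $\Psi(\kappa)=T_1+T_2+T_3$, where
$$T_1=\sqrt{d/n},\qquad T_2=\kappa d/n,\qquad T_3=\kappa^\alpha d/n^\beta .$$

**Theorem 3.1** (Upper bound). *Suppose Assumptions 1–3 hold with $q>4$. For every $\kappa\ge1$, with probability at least $1-n\mathbb P(|\mathbf X_0|^2>\kappa d)-CN^{-3}$,*
$$\|\hat{\boldsymbol\Sigma}_l-\boldsymbol\Sigma_l\|\lessapprox\Psi(\kappa).$$

The estimator does not use $q$ or $\kappa$. The next theorem shows that its error cannot be smaller in general.

**Theorem 3.2** (Lower bound). *Fix $q>4$, $l$ and $C_0$. There are constants $\omega,C,n_0$ with the following property. Let $n\ge n_0$, $2\le d\le n$, $0<\delta\le1/10$ and $1\le\kappa\le(n/\delta)^{2/q}\wedge\sqrt n$. Then some centered process satisfies Assumptions 1–3 with $\rho=\sigma=1/2$, and*
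$$\mathbb P\{|\mathbf X_0|^2>C(\kappa d+\Lambda)\}\le n^{-4},\qquad \mathbb P\big\{\|\hat{\boldsymbol\Sigma}_l-\boldsymbol\Sigma_l\|\ge\Lambda^{-C}\Psi(\kappa)\big\}\ge\delta .$$
*For $l=0$ the process is i.i.d.*

### 3.2 The Phase Transition

Take $\omega,\rho,\sigma$ as in Theorem 3.2, let $n$ be large, and let $2\le d\le n$. For a class of processes, let $r(\delta)$ be the infimum of all $x$ such that $\mathbb P(\|\hat{\boldsymbol\Sigma}_l-\boldsymbol\Sigma_l\|\ge x)<\delta$ throughout the class.

**Corollary 3.3.** *Let $q>4$ and $n^{-2}\le\delta\le1/10$.*

(a) *Over the processes satisfying Assumptions 1–3 and $\mathbb P(|\mathbf X_0|^2>d\Lambda^2)\le n^{-4}$,*
$$r(\delta)\approx\sqrt{d/n}+d/n^{\beta}.$$
*Hence $r(\delta)\approx\sqrt{d/n}$ for all $d\le n$ if and only if $q\ge3+\sqrt5$.*

(b) *Over all processes satisfying Assumptions 1–3, if also $\delta\ge n^{1-q/4}$, then*
$$r(\delta)\approx\sqrt{d/n}+(d/n)(n/\delta)^{2/q}.$$

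Below the threshold in part (a), the optimal rate holds up to $d\approx n^\gamma$, and consistency holds up to $d\approx n^\beta$. As $q\downarrow4$, these dimensions approach $n^{2/3}$ and $n^{5/6}$. Both are well beyond the range $d\ll n^{1/2}$ given by the max-norm.

Part (b) shows that the logarithmic dependence on $1/\delta$ enjoyed by the entries does not pass to the spectrum. Indeed, by Theorem 3.2 with $\kappa=\sqrt n$, an error $\approx d/\sqrt n$ can occur with probability $n^{1-q/4}$.

The term $T_3$ is not inherent in the estimation problem. Let $\check X_{i,j}={\rm sign}(X_{i,j})(|X_{i,j}|\wedge\lambda)$, let $\check{\boldsymbol\mu}$ be the average of the $\check{\mathbf X}_i$, and put
$$\check{\boldsymbol\Sigma}_l=\frac1{n-l}\sum_{i=l+1}^n\check{\mathbf X}_{i-l}\check{\mathbf X}_i^\intercal-\check{\boldsymbol\mu}\check{\boldsymbol\mu}^\intercal .$$
For $\lambda=\infty$ this is the sample autocovariance matrix. Truncation at $\lambda\approx n^{1/4}$ is a known way to obtain max-norm robustness (Fan et al., 2021; Wang and Tsay, 2023).

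**Proposition 3.4.** *Suppose Assumptions 1 and 2 hold with $q=4$, and let $n^{1/4}\le\lambda\le\infty$. With the probability stated in Theorem 3.1, $\|\check{\boldsymbol\Sigma}_l-\boldsymbol\Sigma_l\|\lessapprox T_1+T_2$.*

Thus, if $4<q<3+\sqrt5$ and $d=\lfloor n^\theta\rfloor$ with $\beta<\theta<1$, there are i.i.d. data on which the sample covariance matrix is consistent while the MoM error diverges with probability at least $1/10$.

## 4 Least Favorable Examples

Three examples produce the three terms of $\Psi$. Let $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Take i.i.d. pairs $(\mathbf U_t,\mathbf V_t)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, and stack them as $\mathbf X_i=(\mathbf U_i^\intercal,\mathbf V_{i-l}^\intercal)^\intercal$. The upper right block of $\hat{\mathbf H}$ is then the MoM of $\mathbf U_t\mathbf V_t^\intercal$, $t\in[km]$.

Each time $t$ is *active* with probability $\pi$. Given the active times, all coordinates are independent. At an inactive time, $U_{t,j}$ is standard normal and $V_{t,h}$ is a uniform random sign.

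### 4.1 Example 1: ordinary fluctuations

Take $\pi=0$. This gives $T_1$.

### 4.2 Example 2: one moderate shock to every coordinate

Take $\pi=2\delta/n$. At an active time, let
$$U_{t,j}=\sqrt\kappa\,r_{t,j}+Z_{t,j}/\sqrt\kappa,\qquad V_{t,h}=\sqrt\kappa\,r'_{t,h},$$
where $r_{t,j},r'_{t,h}$ are uniform signs and $Z_{t,j}$ is standard normal. No single product is large enough for the median to ignore it. Together they form a rank-one perturbation, which gives $T_2$.

### 4.3 Example 3: isolated spikes meeting a skewed sector

Define
$$b=\{\kappa(\sqrt n\Lambda)^{q-2}\}^{1/(2q-2)},\qquad a=\sqrt n\Lambda/b,\qquad \pi=b^{-q},\qquad p=\kappa/a^2 .$$
Then $\kappa a^{q-2}=b^q$, and $\kappa\le\sqrt n$ implies $a\ge b\ge\sqrt\kappa$. Fix a set $K\subset[d_2]$ of size $\lfloor\kappa d_2/b^2\rfloor$. At an active time:

1. $U_{t,j}$ equals $a$ or $-a$ with probability $p/2$ each, and is zero otherwise.
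2. For $h\in K$, $V_{t,h}$ equals $2b$ with probability $1/3$ and $-b$ with probability $2/3$. For $h\notin K$, it is zero.

A spike in row $j$ spoils one block in every entry $(j,h)$ with $h\in K$. The spoiling terms have mean zero, but the median responds only to their signs, which do not. The entries of that row are therefore pushed in a common direction. This gives $T_3$.

## 5 Conclusions

The element-wise MoM estimator is much more accurate in spectral norm than its max-norm theory suggests. For observations of length about $\sqrt d$, it is rate-optimal up to logarithms for all $d\le n$ exactly when $3+\sqrt5$ moments are available. With fewer moments, truncating coordinates gives a better worst-case guarantee.

We have not optimized the powers of the logarithm, and ours grow as $q\downarrow4$. The endpoint $q=4$, degenerate products, polynomially decaying dependence and strong factors (for which $\omega$ grows with $d$) are not covered.

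## References

Abdalla, P. and Zhivotovskiy, N. (2026). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. *J. Eur. Math. Soc.* 28.

Aden-Ali, I., Cherapanamjeri, Y., Høgsgaard, M. M., Larsen, K. G. and Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.

Avella-Medina, M., Battey, H., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* 105.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1.

Decreusefond, L. and Halconruy, H. (2019). Malliavin and Dirichlet structures for independent random variables. *Stochastic Process. Appl.* 129.

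Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Ann. Statist.* 49.

Fan, Z. and Montanari, A. (2019). The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* 23.

Ke, Y., Minsker, S., Ren, Z., Sun, Q. and Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* 34.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.* 46.

Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. *Electron. J. Stat.* 13.

Oliveira, R. I. and Rico, Z. F. (2024). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.* 52.

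Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Ann. Statist.* 51.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* 22.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.

Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

Xu, H., Luo, D., Guerrier, S., Li, R. and Ke, Y. Non-asymptotic analysis of median-of-means estimation for high-dimensional time series. Manuscript.

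Zhang, D. (2021). Robust estimation of the mean and covariance matrix for high dimensional time series. *Statist. Sinica* 31.

# Supplementary material

## A Technical Lemmas

**Lemma A.1** (Corollary 1.3 in Tropp (2011)). *Let $\mathbf D_r$ be $d'\times d''$ martingale differences. Suppose that, almost surely, $\|\mathbf D_r\|\le R$ and both $\|\sum_r\mathbb E_{r-1}\mathbf D_r\mathbf D_r^\intercal\|$ and $\|\sum_r\mathbb E_{r-1}\mathbf D_r^\intercal\mathbf D_r\|$ are at most $v^2$, where $\mathbb E_{r-1}$ conditions on the past. Then*
$$\mathbb P\Big(\Big\|\sum_r\mathbf D_r\Big\|\ge x\Big)\le(d'+d'')\exp\Big(-\frac{x^2}{2v^2+2Rx/3}\Big).$$

For $d',d''\le N$, the norm of the sum is thus at most $C(v\sqrt\Lambda+R\Lambda)$ with probability $1-N^{-30}$, and its $L_\Lambda$-norm is at most $C\Lambda(v+R)$. For locally dependent summands, we apply this to each residue class of indices on which they are independent and add the bounds. We call this *Bernstein's inequality*.

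**Lemma A.2** (Stein's equation with a free variance). *Let $f$ be 1-Lipschitz and $Z\sim N(0,1)$. For $v>0$, define*
$$g(x,v)=\int_0^1\mathbb Ef'\big(tx+\sqrt{(1-t^2)v}\,Z\big)\,dt .$$
*Then $|g|\le1$ and*
$$xg(x,v)-v\,\partial_xg(x,v)=f(x)-\mathbb Ef(\sqrt vZ).\tag{A.1}$$
*On $\mathbb R\times[v_0,\infty)$, $\nabla g$ is bounded and Lipschitz, with constants depending only on $v_0>0$.*

*Proof.* Let $u_t(x,v)$ be the integrand, so that $|u_t|\le1$. Differentiating the normal density gives
$$|\partial_x^i\partial_v^ju_t|\le C(1-t^2)^{-i/2}v^{-j-i/2},\qquad i\le1,\ j\le2 .$$
These bounds are integrable in $t$, so they control $\partial_xg$, $\partial_vg$, $\partial_x\partial_vg$ and $\partial_v^2g$. Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb Ef\big(tx+\sqrt{(1-t^2)v}\,Z\big)=xu_t-v\,\partial_xu_t,$$
and integrating yields (A.1).

In particular, $-g(\cdot,1)$ is the bounded solution of the classical Stein equation for $f$. Its second derivative is bounded by $2\|f'\|_\infty$ (Chen et al., 2011, Lemma 2.4). By scaling, $\partial_xg(\cdot,v)$ is $(2/v)$-Lipschitz. $\square$

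The next lemma handles masks that depend on both the past and the future. The averaging over orderings in its proof is familiar from Chatterjee (2008) and from the discrete Clark formula of Decreusefond and Halconruy (2019).

**Lemma A.3** (Leave-one-out masks). *Let $W_t$ be at most $N$ independent random elements, and let $\mathbb E^t$ integrate out $W_t$ only. For $r$ in a subset of the indices, let $\boldsymbol\zeta_r$ be a centered $d\times d$ matrix depending only on $W_r$. Let $\mathbf A_r$ be a matrix depending only on $(W_t)_{t\ne r}$, with $\|\mathbf A_r\|_{\max}\le1$, and put*
$$\mathbf B_r=\mathbf A_r+\sum_t(\mathbf A_r-\mathbb E^t\mathbf A_r).$$
*Suppose that $\|\boldsymbol\zeta_r\|_{\rm F}\le R$ and $\sum_r\sup_{|\mathbf u|=|\mathbf v|=1}\mathbb E(\mathbf u^\intercal\boldsymbol\zeta_r\mathbf v)^2\le s^2$. Suppose also that, for some $b\ge1$, each entry satisfies $\mathbb P(|B_{r,jh}|>b)\le N^{-20}$. Then, with probability at least $1-CN^{-10}$,*
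$$\Big\|\sum_r\mathbf A_r\circ\boldsymbol\zeta_r\Big\|\le C\Lambda b\,(s\sqrt d+R).$$

*Proof.* Let $\mathbf A_r=\sum_{I\not\ni r}\mathbf A_{r,I}$ be the Hoeffding decomposition. Then $\mathbf B_r=\sum_I(1+|I|)\mathbf A_{r,I}$. For an ordering $o$ of the indices, let $\mathcal F_{o,r}$ be generated by the $W_t$ that precede $W_r$. Conditioning on $\mathcal F_{o,r}$ keeps $\mathbf A_{r,I}$ if all of $I$ precedes $r$, and annihilates it otherwise. The former happens for a fraction $1/(1+|I|)$ of the orderings. Hence
$$\sum_r\mathbf A_r\circ\boldsymbol\zeta_r=\operatorname*{Ave}_o\sum_r\mathbb E(\mathbf B_r\mid\mathcal F_{o,r})\circ\boldsymbol\zeta_r.\tag{A.2}$$

Write $\mathbf B_r=\mathbf B_r'+\mathbf B_r''$, where $\mathbf B_r'$ is obtained by clipping the entries to $[-b,b]$. Since $\|\mathbf B_r\|_{\max}\le3N$, we have $\mathbb E|B''_{r,jh}|\le3N^{-19}$. As $\boldsymbol\zeta_r$ is independent of $\mathcal F_{o,r}$, the contribution of the $\mathbf B_r''$ to (A.2) has expected norm at most $3sN^{-16}$. It exceeds $s$ with probability at most $3N^{-16}$.

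For fixed $o$, the contribution of the $\mathbf B_r'$ is a martingale with increments bounded by $bR$. For a deterministic $\mathbf B$ with $\|\mathbf B\|_{\max}\le b$ and a unit vector $\mathbf x$,
$$\mathbb E|(\mathbf B\circ\boldsymbol\zeta_r)^\intercal\mathbf x|^2=\sum_h\mathbb E\{(\mathbf x\circ\mathbf B\mathbf e_h)^\intercal\boldsymbol\zeta_r\mathbf e_h\}^2\le db^2\sup_{|\mathbf u|=|\mathbf v|=1}\mathbb E(\mathbf u^\intercal\boldsymbol\zeta_r\mathbf v)^2,$$
where $\mathbf e_h$ is a coordinate vector. The same holds without the transpose. By Lemma A.1, the norm of the martingale is at most $C\Lambda b(s\sqrt d+R)$ in $L_\Lambda$. Minkowski's inequality preserves this bound under averaging over $o$, and Markov's inequality finishes the proof. $\square$

The exponents $\alpha$ and $\beta$ come from the last lemma. Put $\varphi(x)=|x|\wedge|x|^3$, and note that $\varphi(ux)\le u^3\varphi(x)$ for $u\ge1$. We use repeatedly that $|A_{jh}|\le B_{jh}$ for all $j,h$ implies $\|\mathbf A\|\le\|\mathbf B\|$.

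**Lemma A.4** (The remainder matrix). *Let $4<q\le6$. Let $\mathbf X_1,\dots,\mathbf X_n$ be $L$-dependent, with $L\le C\Lambda$ and $\|X_{i,j}\|_q\le\omega$. Put $x_{i,j}=|X_{i,j}|\vee1$ and*
$$R_{jh}=\sum_{i=l+1}^n\varphi\big(x_{i-l,j}\,x_{i,h}/\sqrt n\big).$$
*On the event $\{\max_i|\mathbf X_i|^2\le\kappa d\}$, apart from a set of probability $CN^{-8}$, we have $\|\mathbf R\|\lessapprox\sqrt n\,(T_2+T_3)$.*

*Proof.* By Markov's inequality, we may assume that all $x_{i,j}\le N^3$. For dyadic $a\in[1,N^3]$, let $\mathbf F_a$ be the $n\times d$ matrix with entries $\mathbb 1\{a\le x_{i,j}<2a\}$. Each entry has mean at most $\omega^qa^{-q}$. Put $\nu_a=1+na^{-q}$. Outside the exceptional set, the following hold for every $a$:

1. Each row sum of $\mathbf F_a$ is at most $\kappa d/a^2$.
2. Each column sum is $\lessapprox\nu_a$.
3. The sum of all entries is $\lessapprox dna^{-q}+\kappa d/a^2$.

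The first follows from the length bound, or from $\kappa\ge1$ when $a=1$. The second is Bernstein's inequality. The third is Bernstein's inequality for the row sums capped at $\kappa d/a^2$.

Let $\mathbf P_{ab}$ have entries $\sum_{i>l}(\mathbf F_a)_{i-l,j}(\mathbf F_b)_{i,h}$, and write $t=ab/\sqrt n$. Entry by entry, $\mathbf R\le64\sum_{a,b}\varphi(t)\mathbf P_{ab}$. There are $O(\Lambda^2)$ terms, and by symmetry we treat $a\ge b$.

The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Therefore
$$\varphi(t)\|\mathbf P_{ab}\|\le\varphi(t)\|\mathbf F_a\|\|\mathbf F_b\|\lessapprox\frac{\kappa d}{\sqrt n}(1\wedge t^2)\sqrt{\nu_a\nu_b}.\tag{A.3}$$
If $a\le n^{1/q}$, then $t^2\sqrt{\nu_a\nu_b}\le2(ab)^{2-q/2}\le2$. If $b\ge n^{1/q}$, then $\sqrt{\nu_a\nu_b}\le2$. In both cases (A.3) is $\lessapprox\sqrt n\,T_2$.

It remains to treat $b<n^{1/q}<a$. Here (A.3) gives
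$$\varphi(t)\|\mathbf P_{ab}\|\lessapprox\kappa d\,(1\wedge t^2)\,b^{-q/2}.\tag{A.4}$$
Also, $\|\mathbf P_{ab}\|_{\rm F}^2$ is at most the largest entry times the sum of the entries. By 1–3, this is $\lessapprox(dna^{-q}+\kappa d/a^2)\,\kappa d/b^2$. Hence
$$\varphi(t)\|\mathbf P_{ab}\|\lessapprox\sqrt n\,T_2+\sqrt\kappa\,d\,(1\wedge t^2)\,a^{1-q/2}.\tag{A.5}$$
Combine (A.4) and (A.5) using $x\wedge(y+z)\le y+x^\theta z^{1-\theta}$ with $\theta=(q-2)/(2q-2)$. This choice gives
$$\theta q/2=(1-\theta)(q/2-1)=\gamma,\qquad (1+\theta)/2=\alpha .$$
The geometric mean is thus
$$\kappa^\alpha d\,(1\wedge t^2)(ab)^{-\gamma}=\kappa^\alpha d\,n^{-\gamma/2}(1\wedge t^2)\,t^{-\gamma}\le\sqrt n\,T_3,$$
because $0<\gamma\le6/5<2$. $\square$

## B Proofs of Theorems

*Proof of Theorem 3.1.* We may assume $n\mathbb P(|\mathbf X_0|^2>\kappa d)\le1$. We may also assume $q\le6$, since $T_3\le T_2$ when $q=6$. Let
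$$E=\Big\{\max_{i\in[n]}|\mathbf X_i|^2\le\kappa d\Big\}.$$
On $E$, bounding each median by the sum of the absolute values gives $\|\hat{\boldsymbol\Sigma}_l\|\le2k^2\kappa d$. Also $\|\boldsymbol\Sigma_l\|\le\omega^2$. This proves the theorem if $n\le C_1\Lambda^{C_1}$. We therefore assume $n>C_1\Lambda^{C_1}$ for a sufficiently large constant $C_1$. In particular, $\Lambda$ is large.

**Reduction to local dependence.** For each $i$, replace the innovations before time $i-L$ in $\mathbf X_i$ by an independent copy, using a separate copy for each $i$. Attach that copy to $\epsilon_i$. The resulting stationary sequence $\tilde{\mathbf X}_i$ has the same marginal law as $\mathbf X_i$, and is a function of the enlarged innovations at times $i-L,\dots,i$.

Replacing innovations one at a time and using martingale convergence gives $\|X_{i,j}-\tilde X_{i,j}\|_4\le\omega\rho^L$. Choose $L\le C\Lambda$ to make this at most $N^{-20}$. The median is 1-Lipschitz in the sup-norm. By Markov's inequality, the replacement changes $\hat{\mathbf H}$, $\hat{\boldsymbol\mu}$ and $\boldsymbol\Gamma$ by at most $C/N$ in norm, with probability $1-CN^{-10}$.

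The same coupling shows that the covariances in Assumption 3 are at most $C\rho^{|i|}$ in absolute value. Consequently, for $M\le n$, a sum of $M$ consecutive off-diagonal products of $\tilde{\mathbf X}$ has variance at least $M\sigma^2-C$.

From now on, $\mathbf X$, $\boldsymbol\Gamma$ and $E$ refer to the new sequence. We still have $\mathbb P(E^c)\le n\mathbb P(|\mathbf X_0|^2>\kappa d)$. The other exceptional events below have total probability at most $CN^{-3}$.

Put $w=L+l+1$ and $M=m-w\asymp n/k$. Let $I_s$ consist of the last $M$ indices of block $s$, and define
$$\boldsymbol\xi_i=M^{-1/2}(\mathbf X_{i-l}\mathbf X_i^\intercal-\boldsymbol\Gamma),\qquad \mathbf S_s=\sum_{i\in I_s}\boldsymbol\xi_i .$$
The matrix $\boldsymbol\xi_i$ depends on the innovations in $(i-w,i]$, so different blocks use disjoint innovations. Hölder's inequality gives
$$\mathbb E(\mathbf u^\intercal\boldsymbol\xi_i\mathbf v)^2\le\omega^4/M\qquad\text{for unit }\mathbf u,\mathbf v.\tag{B.1}$$
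On $E$, each of the $kw$ omitted centered products has Frobenius norm at most $C\kappa d$. Therefore
$$\|\hat{\mathbf H}-\boldsymbol\Gamma\|\lessapprox n^{-1/2}\|{\rm med}(\mathbf S_1,\dots,\mathbf S_k)\|+T_2.\tag{B.2}$$

**Realized variances.** Fix an off-diagonal entry and omit it from the notation. Let $\tau=\Lambda^{-3}$, so that $4w\tau\le1$, and let $y_i$ be $\xi_i$ clipped to $[-\tau,\tau]$. With all indices restricted to $I_s$, define
$$Y_s=\sum_iy_i,\qquad \eta_i=\sum_{|u-i|<w}y_u,\qquad Q_s=\sum_iy_i\eta_i .$$
Since $\mathbb E(\xi_i-y_i)^2\le\tau^{2-q/2}\mathbb E|\xi_i|^{q/2}\le CM^{-1}(\tau^2M)^{1-q/4}$, the Cauchy–Schwarz inequality gives
$$|\mathbb EQ_s-{\rm var}(S_s)|\le Cw(\tau^2M)^{(4-q)/8}.$$
The terms $y_i\eta_i$ are bounded by $2w\tau^2$, and their second moments sum to at most $Cw^2\tau^2$. They are independent along residue classes modulo $3w$. Bernstein's inequality gives
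$$|Q_s-\mathbb EQ_s|\le Cw^2(\tau\sqrt\Lambda+\tau^2\Lambda)\le C\Lambda^{-1/2}.$$
As $q>4$ and $C_1$ is large, outside an exceptional event,
$$Q_s>\sigma^2/2\quad\text{for all blocks and all off-diagonal entries.}\tag{B.3}$$

**A pathwise representation of the median.** Fix a smooth function $\chi\ge\sigma^2/4$ with bounded first and second derivatives, such that $\chi(v)=v$ for $v\ge\sigma^2/2$. Let $Z_1,\dots,Z_k$ be new independent standard normal variables, and put
$$f_s(x)=\mathbb E_Z\,{\rm med}\big(S_1,\dots,S_{s-1},x,\sqrt{\chi(Q_{s+1})}Z_{s+1},\dots,\sqrt{\chi(Q_k)}Z_k\big).$$
This function is 1-Lipschitz and depends only on the blocks other than $s$. The median is odd, so its expectation vanishes when all $k$ arguments are centered normal. Telescoping gives
$${\rm med}(S_1,\dots,S_k)=\sum_{s=1}^k\big\{f_s(S_s)-\mathbb E_Zf_s\big(\sqrt{\chi(Q_s)}Z_s\big)\big\}.\tag{B.4}$$

Let $g$ be given by Lemma A.2 for $f_s$, and put $g_s(x,v)=g(x,\chi(v))$. Then $\nabla g_s$ is bounded and Lipschitz on $\mathbb R^2$. For $i\in I_s$, let $Y^{(i)}$ and $Q^{(i)}$ be $Y_s$ and $Q_s$ recomputed after setting $y_u=0$ for $|u-i|<w$. Define
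$$A_i=g_s(Y^{(i)},Q^{(i)})\in[-1,1].$$
It does not depend on the innovations in $(i-w,i]$.

Put $z_i=\sum_{u\in I_s,\,|u-i|<2w}|y_u|$. We have $Y_s-Y^{(i)}=\eta_i$, $|\eta_i|\le z_i$ and $|Q_s-Q^{(i)}|\le z_i^2$. Thus
$$A_i=g_s(Y_s,Q_s)-\eta_i\,\partial_xg_s(Y_s,Q_s)+O(z_i^2).$$
Multiply by $y_i$ and sum over $I_s$. On (B.3), equation (A.1) yields
$$\sum_{i\in I_s}A_iy_i=f_s(Y_s)-\mathbb E_Zf_s(\sqrt{Q_s}Z_s)+O\Big(w^3\sum_{i\in I_s}|y_i|^3\Big).$$
Replacing $y_i$ by $\xi_i$ on the left, and $Y_s$ by $S_s$ on the right, costs at most $2\sum_i|\xi_i-y_i|$. Moreover, $|\xi_i-y_i|+|y_i|^3\le\tau^{-2}\varphi(\xi_i)$. For the entry $(j,h)$ we have $|\xi_i|\lessapprox x_{i-l,j}x_{i,h}/\sqrt n$. Substitution in (B.4) gives
$$\Big|{\rm med}(S_1,\dots,S_k)-\sum_s\sum_{i\in I_s}A_i\xi_i\Big|\lessapprox R_{jh},$$
with $\mathbf R$ as in Lemma A.4.

Collect the $A_i$ in a matrix $\mathbf A_i$ with zero diagonal. The diagonal part of the median matrix has norm at most $\max_s\|\mathbf S_s\|$. Hence
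$$\|{\rm med}(\mathbf S_1,\dots,\mathbf S_k)\|\lessapprox\max_s\Big\|\sum_{i\in I_s}\mathbf A_i\circ\boldsymbol\xi_i\Big\|+\max_s\|\mathbf S_s\|+\|\mathbf R\|.\tag{B.5}$$

**The masked sums.** Let $E_i=\{|\mathbf X_{i-l}|^2\vee|\mathbf X_i|^2\le\kappa d\}$, and put
$$\mathbf D=\mathbb E\,\boldsymbol\xi_i\mathbb 1_{E_i},\qquad \boldsymbol\zeta_i=\boldsymbol\xi_i\mathbb 1_{E_i}-\mathbf D .$$
On $E$ we have $\boldsymbol\xi_i=\boldsymbol\zeta_i+\mathbf D$. Since $\mathbf D=-\mathbb E\boldsymbol\xi_i\mathbb 1_{E_i^c}$ and $\mathbb P(E_i^c)\le2/n$, (B.1) gives $\|\mathbf D\|\le C/\sqrt{Mn}$. Thus
$$\sum_{i\in I_s}\|\mathbf A_i\circ\mathbf D\|\le M\sqrt d\,\|\mathbf D\|\le C\sqrt d .$$

Condition on the blocks other than $s$, and restrict $i$ to one residue class modulo $w$. Partition the innovations of block $s$ into consecutive windows $W_t$ of length $w$, possibly shorter at the ends, so that each $(i-w,i]$ is a window. This is the setting of Lemma A.3. Its second-moment sum is at most $\omega^4$, and $\|\boldsymbol\zeta_i\|_{\rm F}\le C\kappa d/\sqrt M$. We now show that $b=C\Lambda$ is admissible.

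Fix $i$ and an off-diagonal entry. Let $\boldsymbol\Delta_t\in\mathbb R^2$ be the change in $(Y^{(i)},Q^{(i)})$ when $W_t$ is resampled, and let $\mathbb E'$ average over the new copy. Fewer than $2w$ of the $y_u$ can change, say to $y_u'$. As $4w\tau\le1$, we have $|\boldsymbol\Delta_t|\le2\sum_u(|y_u|+|y_u'|)$, summed over those indices. It follows that
$$|\boldsymbol\Delta_t|\le2,\qquad \mathbb E|\boldsymbol\Delta_t|^2\le Cw^2/M,\qquad \sum_t\mathbb E|\boldsymbol\Delta_t|^2\le Cw .$$
Taylor expansion at $(Y^{(i)},Q^{(i)})$ gives
$$\Big|\sum_t(A_i-\mathbb E^tA_i)\Big|\le C\Big|\sum_t\mathbb E'\boldsymbol\Delta_t\Big|+C\sum_t\mathbb E'|\boldsymbol\Delta_t|^2 .$$
The $t$-th terms on the right depend only on $W_{t-2},\dots,W_{t+2}$, and $\mathbb E\boldsymbol\Delta_t=0$. By Bernstein's inequality with five residue classes, the right side is at most $C\Lambda$ with probability $1-N^{-20}$, as required.

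Apply Lemma A.3 and add over the $w$ classes. On $E$, outside an exceptional event, the first term of (B.5) is $\lessapprox\sqrt d+\kappa d/\sqrt n$. Taking all mask entries equal to one gives the same bound for $\|\mathbf S_s\|$. Lemma A.4 and (B.2) now yield $\|\hat{\mathbf H}-\boldsymbol\Gamma\|\lessapprox\Psi(\kappa)$.

**The mean.** The error $|\hat{\boldsymbol\mu}-\boldsymbol\mu|$ is at most the sum of the Euclidean errors of the $k$ block means. The vectors $(\mathbf X_i-\boldsymbol\mu)\mathbb 1\{|\mathbf X_i|^2\le\kappa d\}$ have length at most $C\sqrt{\kappa d}$ and mean squared length at most $\omega^2d$. Their expectation has length at most $\omega/\sqrt n$. On $E$, Bernstein's inequality gives
$$|\hat{\boldsymbol\mu}-\boldsymbol\mu|\lessapprox\sqrt{d/n}+\sqrt{\kappa d}/n.\tag{B.6}$$
Since $|\boldsymbol\mu|\le\omega$, it follows that $\|\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}^\intercal-\boldsymbol\mu\boldsymbol\mu^\intercal\|\lessapprox T_1+T_2$. $\square$

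*Proof of Theorem 3.2.* We use the examples of Section 4. All limits are as $n\to\infty$, uniformly in $d,k,\kappa$ and $\delta$.

**Verification of the assumptions.** Given the active times, the variables $X_{i,j}$ are independent and centered. For such variables, the Marcinkiewicz–Zygmund and Minkowski inequalities bound the $q$-th moment of a unit linear combination by $C$ times the largest individual $q$-th moment. In each example, the $q$-th moment of a coordinate at an active time is at most $C/\pi$. This uses $\kappa^{q/2}\le n/\delta$ in Example 2 and $\pi pa^q=\pi b^q=1$ in Example 3. Applying the bound separately to $\mathbf U_t$ and $\mathbf V_t$ proves Assumption 1.

Assumption 2 holds, after enlarging $\omega$, because $\delta_{i,4,j}=0$ for $i>l$. For $j\ne h$, the products $X_{i-l,j}X_{i,h}$ are uncorrelated in $i$ and have variance at least $(1-\pi)^2\ge1/4$. This proves Assumption 3. In Examples 1 and 2, the length bound follows from the chi-square tail bound.

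**Common estimates.** The upper right block of $\boldsymbol\Sigma_l$ is zero. Denote that block of $\hat{\mathbf H}$ by $(H_{jh})$. Bounding a squared median by the sum of the squares gives
$$\mathbb E\hat\mu_j^2\le Ck^2/n,\qquad \mathbb E\|\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}^\intercal\|\le Ck^2d/n\le C\Lambda^2T_1.\tag{B.7}$$
As $k\ge3$, for every $\mathbf S\in\mathbb R^k$ and $x\in\mathbb R$,
$$|{\rm med}(\mathbf S+x\mathbf e_s)|\le\max_u|S_u|.\tag{B.8}$$
With $\pi$ from Example 3, put $T_3'=\kappa d\sqrt{\pi/n}$. Substituting the value of $b$ shows that $T_3'=\Lambda^{-\gamma}T_3$.

**Case 1: $T_3'\ge\Lambda^{10}(T_1\vee T_2)$.** Use Example 3. We have
$$n\pi=(T_3'/T_2)^2\ge\Lambda^{20},\qquad \frac{\kappa d}{b^2}\ge dp\ge\frac{\kappa d}{a^{q-2}}=(T_3'/T_1)^2\ge\Lambda^{20}.$$
At an active time, $|\mathbf V_t|^2\le4\kappa d$. Also $|\mathbf U_t|^2\le2a^2dp=2\kappa d$, except with probability $e^{-cdp}$. This proves the length bound.

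With probability tending to one, the number of active times in $[km]$ lies between $n\pi/2$ and $2n\pi$. The latter is at most $m/2$, since $b\ge n^{1/6}$. Let $J$ be the set of rows $j$ for which $U_{t,j}\ne0$ at exactly one of these times. As $n\pi p=na^{-q}\le n/(ab)^2=\Lambda^{-2}$, the rows belong to $J$ with probability at least $cn\pi p$, independently given the active times. With probability tending to one, $|J|\ge cdn\pi p$, and hence
$$|J|\wedge|K|\ge c\Lambda^{20},\qquad \sqrt{|J||K|/n}\ge cT_3'/\Lambda.\tag{B.9}$$

Condition on the active times and on the values of $\mathbf U_t$ at those times, and suppose these events hold. For $j\in J$, let $r_j$ be the sign of its spike and let $s$ be the block containing it. For $h\in K$, the vector of block sums of $r_jU_{t,j}V_{t,h}$ has the law of $\mathbf S+\varepsilon ab\,\mathbf e_s$. Here the $S_u$ are independent centered normal variables with variances in $[m/2,m]$. The variable $\varepsilon$ is independent of them and equals $2$ or $-1$ with probabilities $1/3$ and $2/3$.

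Let ${\rm med}^\pm$ be the median of $\mathbf S$ after its $s$-th coordinate is sent to $\pm\infty$. By symmetry, $\mathbb E\,{\rm med}^-=-\mathbb E\,{\rm med}^+$. Moreover,
$${\rm med}^+-{\rm med}^-\ge\min_{u\ne u'}|S_u-S_{u'}| .$$
This minimum is below $x$ with probability at most $Ck^2x/\sqrt m$. Thus $\mathbb E\,{\rm med}^+\ge c\sqrt m/k^2$.

Since $ab=\sqrt n\Lambda$, the shifted coordinate is the largest or the smallest, according to the sign of $\varepsilon$, except with probability $2ke^{-\Lambda^2/8}$. Using (B.8) on that event,
$$\mathbb E(r_jH_{jh})=\frac1m\Big\{\Big(\frac13-\frac23\Big)\mathbb E\,{\rm med}^++o(1)\Big\}\le-\frac c{k^2\sqrt m},\qquad \mathbb EH_{jh}^2\le\frac km .$$

Let $\bar H$ be the average of $r_jH_{jh}$ over $J\times K$. Two entries that share neither a row nor a column are conditionally independent. Hence
$${\rm var}(\bar H)\le(|J|^{-1}+|K|^{-1})\,k/m .$$
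By Chebyshev's inequality and (B.9), with probability tending to one,
$$\|(H_{jh})\|\ge\sqrt{|J||K|}\,|\bar H|\ge c\Lambda^{-3}T_3'.$$
By (B.7), the centering term is of smaller order. Since $\Psi(\kappa)\lessapprox T_3'$, the claim follows.

**Case 2: Case 1 fails and $T_2\ge\Lambda^{10}T_1$.** Now $\Psi(\kappa)\lessapprox T_2$. Use Example 2. With probability $km\pi(1-\pi)^{n+l-1}\ge1.6\,\delta$, exactly one time in $\{1-l,\dots,n\}$ is active, and it lies in $[km]$. Condition on such a configuration. The bounds (B.7) remain valid because $\kappa\le\sqrt n$.

Condition further on the signs $r_j,r_h'$ at the active time. The block sums of $r_jr_h'U_{t,j}V_{t,h}$ have the law of $\sqrt m\,\mathbf Z+\kappa\mathbf e_s$, where $\mathbf Z$ is standard normal in $\mathbb R^k$.

Let $\psi(x)=\mathbb E\,{\rm med}(\mathbf Z+x\mathbf e_s)$. This function is nondecreasing, with $\psi(0)=0$. Let $P(x)$ be the probability that the shifted coordinate has rank $\lceil k/2\rceil$. Then $\psi'(x)\ge P(x)/2$. A change of measure and the Cauchy–Schwarz inequality give $k^{-2}=P(0)^2\le e^{x^2}P(x)$. Thus $\psi(x)\ge c(x\wedge1)/k^2$ for $x\ge0$. Since $\kappa/\sqrt m\le\sqrt{2k}$,
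$$\mathbb E(r_jr_h'H_{jh})=m^{-1/2}\psi(\kappa/\sqrt m)\ge c\kappa/(k^2n).$$
As in Case 1, the average of these entries over $[d_1]\times[d_2]$ has standard deviation at most $Ck/\sqrt{nd}$. The ratio of its mean to this bound is at least $cT_2/(k^3T_1)\to\infty$. With conditional probability tending to one, $\|(H_{jh})\|\ge cT_2/k^2$ and the centering term is of smaller order. The unconditional probability is at least $\delta$.

**Case 3: both cases fail.** Now $\Psi(\kappa)\lessapprox T_1$. Use Example 1. Each $H_{j1}$ is the median of $k$ independent $N(0,1/m)$ variables. It equals their average plus a variable independent of that average. Hence $\mathbb P(|H_{j1}|\le c/\sqrt n)\le1/20$ for small $c$.

With probability at least $9/10$, at least half of the entries in this column exceed $c/\sqrt n$ in absolute value, and the column has length at least $cT_1$. By (B.7), the centering term contributes to it a vector of expected length at most $Ck^2\sqrt d/n=o(T_1)$. $\square$

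*Proof of Corollary 3.3.* For (a), apply Theorem 3.1 with $\kappa=\Lambda^2$ and Theorem 3.2 with $\kappa=1$, and use $d/n\le\sqrt{d/n}$. The inequality $\beta\ge1$ is equivalent to $q^2-6q+4\ge0$. For $q>4$, this means $q\ge3+\sqrt5$.

For (b), Minkowski's and Markov's inequalities give $\mathbb P(|\mathbf X_0|^2>\kappa d)\le\omega^q\kappa^{-q/2}$. Apply Theorem 3.1 with $\kappa=\omega^2(2n/\delta)^{2/q}$ and Theorem 3.2 with $\kappa=(n/\delta)^{2/q}$. In both cases $\kappa\ge n^{2/q}$, so
$$T_3/T_2=\kappa^{\alpha-1}n^{1-\beta}\le n^{-(q-2)(q-4)/(8q-8)}\le1.\qquad\square$$

*Proof of Proposition 3.4.* Truncation is 1-Lipschitz, so the reduction to local dependence in the proof of Theorem 3.1 applies. We may again assume $\mathbb P(|\mathbf X_0|^2>\kappa d)\le1/n$. Put
$$\mathbb 1_i=\mathbb 1\{|\mathbf X_i|^2\le\kappa d\},\qquad \mathbf D_i=(\mathbf X_i-\check{\mathbf X}_i)\mathbb 1_i,\qquad \mathbf Y_i=\check{\mathbf X}_i\mathbb 1_i=\mathbf X_i\mathbb 1_i-\mathbf D_i .$$
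We have $\|D_{i,j}\|_{4/3}\le\omega^3/\lambda^2$. For a unit vector $\mathbf u$, the Cauchy–Schwarz inequality gives $(\mathbf u^\intercal\mathbf D_i)^2\le\kappa d\sum_ju_j^2\mathbb 1\{|X_{i,j}|>\lambda\}$. Therefore
$$\|\mathbf u^\intercal\mathbf D_i\|_{4/3}\le\omega^3T_1,\qquad \mathbb E(\mathbf u^\intercal\mathbf D_i)^2\le\omega^4T_2 .$$
Expanding the product and using Hölder's inequality,
$$\|\mathbb E\mathbf Y_{i-l}\mathbf Y_i^\intercal-\boldsymbol\Gamma\|\le C(T_1+T_2),\qquad |\mathbb E\mathbf Y_i-\boldsymbol\mu|\le CT_1 .$$
Furthermore, $\|\mathbf Y_{i-l}\mathbf Y_i^\intercal\|\le\kappa d$ and
$$\mathbb E|\mathbf Y_i|^2(\mathbf u^\intercal\mathbf Y_{i-l})^2\le2\mathbb E|\mathbf X_i|^2(\mathbf u^\intercal\mathbf X_{i-l})^2+2\kappa d\,\mathbb E(\mathbf u^\intercal\mathbf D_{i-l})^2\le Cn(T_1^2+T_2^2).$$
The same bound holds with the two times exchanged. By Bernstein's inequality, the average of the $\mathbf Y_{i-l}\mathbf Y_i^\intercal$ differs from $\boldsymbol\Gamma$ by $\lessapprox T_1+T_2$ in spectral norm, and the average of the $\mathbf Y_i$ satisfies (B.6). Since $\mathbf Y_i=\check{\mathbf X}_i$ on $E$, the proposition follows. $\square$
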